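# Lower Bounds for Acyclicity Notions and the Termination of the Merging Chase in Horn Ontologies with Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclicity notions such as *model-faithful acyclicity* (MFA) guarantee that the skolem chase terminates, and they can be checked on one critical instance. On rules with equality, they are applied after equality has been axiomatised or singularised, so they miss termination that is caused by merging equal elements. In this paper, we determine the cost of closing this gap for normalised Horn ontologies. We consider the *merging chase*, a skolem chase that merges equal elements together with their witnesses. We show that deciding whether it terminates on all instances over the predicates of a TBox is coNExpTime-complete for Horn-$\mathcal{SHOIF}$ and coN2ExpTime-complete for Horn-$\mathcal{SROIF}$.

The first lower bound holds for every notion that guarantees finite universal models and accepts all Horn-$\mathcal{SHOIF}$ TBoxes whose chase results can always be named without cyclic terms. In the absence of equality, the latter condition is exactly MFA. Thus, unless ExpTime = NExpTime, no such extension of MFA can be checked in the exponential time that suffices for singularisation. We also show, unconditionally, that the smallest instance on which the merging chase diverges can be exponential for Horn-$\mathcal{SHOIF}$ and doubly exponential for Horn-$\mathcal{SROIF}$, and we prove matching upper bounds.

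## 1. Introduction

Horn description logic ontologies correspond to existential rules with equality. Queries over them can be answered by *materialisation*: the chase extends the input facts to a universal model, in which queries are then evaluated. This requires the chase to terminate, preferably on all inputs.

### 1.1 Chase Termination and Equality

For equality-free rules, the skolem chase terminates on all instances if and only if it terminates on the *critical instance* (Marnette, 2009). This property is undecidable in general (Gogacz & Marcinkowski, 2014) but decidable for guarded rules (Calautti, Gottlob, & Pieris, 2015). Decidable query answering does not by itself make it decidable (Larroque & Manière, 2026). Cuenca Grau et al. (2013) introduced MFA, which holds precisely when the skolem chase never builds a term with a nested occurrence of the same function symbol.

Equality destroys the critical instance argument, because additional facts can cause merges that stop the chase. Cuenca Grau et al. therefore remove equality first, either by axiomatising it or by Marnette's *singularisation*. They show that MFA of a singularised Horn-$\mathcal{SROIF}$ TBox can be checked in ExpTime, and this bound also covers trying all markings. Carral and Urbani (2020) show that such transformations can destroy termination, and they propose a sufficient condition that treats equality directly. Carral, Feier, and Hitzler (2016) give a sufficient condition for Horn-$\mathcal{SRIQ}$. Suciu, Wang, and Zhang (2025) study *equality saturation*, which merges terms in the same way as the chase considered here, and prove that its termination is undecidable for general rewrite rules. We are not aware of an earlier exact test for a logic with nominals, inverse roles, and functionality.

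### 1.2 Our Contributions

We determine how far the treatment of equality by Cuenca Grau et al. can be improved. The merging chase terminates whenever the skolem chase of the axiomatised TBox or of some singularisation does (Proposition 3). Its universal termination is therefore an ideal that these techniques approximate. Our results are as follows.

- Universal termination of the merging chase is coNExpTime-complete for Horn-$\mathcal{SHOIF}$ and coN2ExpTime-complete for Horn-$\mathcal{SROIF}$ (Theorem 15). In comparison, query answering in these logics is ExpTime- and 2ExpTime-complete (Ortiz, Rudolph, & Šimkus, 2011).
- Every notion that guarantees finite universal models and accepts all Horn-$\mathcal{SHOIF}$ TBoxes that never need a cyclic term is coNExpTime-hard (Theorem 9).
- The smallest diverging instance can have exponential size in the first logic and doubly exponential size in the second (Theorem 9). Instances of these sizes always suffice (Theorem 15).

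Throughout, TBoxes are normalised and instances may use all of their predicates.

Several ingredients have known ancestors. Addressing exponentially many elements from one nominal goes back to Tobies (2000), and reaching exponential distances with role chains to Kazakov (2008). Our use of errors to stop the chase resembles the emergency brake of Krötzsch, Marx, and Rudolph (2019). Elements identified by their type are the kings of Grädel, Kolaitis, and Vardi (1997), and they are also central to the reasoning procedure of Ortiz, Rudolph, and Šimkus (2010). Lemma 10 is a variant of the known eliminations of role chains (Horrocks & Sattler, 2004; Simančík, 2012), and exchanging edges of equal type is familiar from two-variable logics with counting.

## 2. Preliminaries

### 2.1 Horn Description Logics

A *role* is a role name or its inverse. As in the work of Cuenca Grau et al. (2013), a normalised Horn-$\mathcal{SROIF}$ TBox $\mathcal T$ consists of axioms of the following types, where $A,B,C$ are concept names or $\top$.

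| Type | Axiom | Type | Axiom |
|---|---|---|---|
| 1 | $A\sqsubseteq\exists R.B$ | 5 | $S\sqsubseteq R$ |
| 2 | $A\sqsubseteq{\le}1\,R.B$ | 6 | $S\circ S'\sqsubseteq R$ |
| 3 | $A\sqcap B\sqsubseteq C$ | 7 | $A\sqsubseteq\{a\}$ |
| 4 | $A\sqsubseteq\forall R.B$ | | |

We make no unique name assumption, and we treat $\bot$ as an ordinary concept. An *instance* is a finite set of concept and role facts over constants. The individuals of $\mathcal T$ count as constants of every instance. A model is *universal* if it has a homomorphism into every model.

For a word $w$ of roles, we write $w\rightsquigarrow R$ if $w$ can be rewritten to $R$ using the axioms of Types 5 and 6 and their inverses. Roles that rewrite to each other are *equivalent*. We assume the usual global conditions in the following form.

- If $R$ occurs in an axiom of Type 2, then $w\rightsquigarrow R$ implies $|w|=1$.
- Each role has a positive *rank*, at most the number of roles, which it shares with its inverse and with equivalent roles. In an axiom of Type 5, $S$ is equivalent to $R$ or has lower rank. In an axiom of Type 6, each of $S,S'$ equals $R$ or has lower rank.

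In Horn-$\mathcal{SHOIF}$, all axioms of Type 6 have the form $R\circ R\sqsubseteq R$.

### 2.2 The Merging Chase

Each axiom of Type 1 has its own unary function symbol $f$, and we write the axiom as $A_f\sqsubseteq\exists R_f.B_f$.

**Definition 1.** A *skolem model* is a model together with, for each $f$, a function that is defined exactly on $A_f$ and maps each $d$ to an $R_f$-successor in $B_f$, the *$f$-witness* of $d$. A *morphism* is a homomorphism that preserves constants and commutes with these functions.

The *merging chase* of $\mathcal T$ and $I$ starts with $I$ and alternates two steps until nothing changes.

1. Apply the axioms of Types 2–7 exhaustively, merging equated elements. When two elements that both have an $f$-witness are merged, merge these witnesses too (*congruence*).
2. Give each $d\in A_f$ without an $f$-witness a fresh witness $f(d)$, and add $R_f(d,f(d))$ and $B_f(f(d))$.

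The terms that are ever introduced, modulo all merges and with all derived facts, form a skolem model $\mathcal F(\mathcal T,I)$. An element is *named* if it is the value of a constant. We use three standard properties.

**(F1)** There is exactly one morphism from $\mathcal F(\mathcal T,I)$ to each skolem model of $\mathcal T\cup I$. Hence a term is defined, or two terms are equal, in $\mathcal F(\mathcal T,I)$ if and only if this holds in all skolem models.

**(F2)** Each element is the value of a term. Each fact not involving $\top$ comes from $I$ or is *supported*, that is, derived by an axiom whose body holds in $\mathcal F(\mathcal T,I)$. In particular, all such facts involving an unnamed element are supported.

**(F3)** The chase terminates if and only if $\mathcal F(\mathcal T,I)$ is finite.

The first two properties follow by induction on the chase. For the nontrivial direction of (F3), fix a term $t_d$ for each of the finitely many elements $d$. At some stage, all facts about these terms have been derived, and each constant and each defined term $f(t_d)$ has been merged with its representative. By congruence, every term then present is merged with a representative, so the chase stops. Suciu et al. (2025) prove the analogous fact for equality saturation.

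We say that $\mathcal T$ *terminates universally* if $\mathcal F(\mathcal T,I)$ is finite for every instance $I$ over the predicates of $\mathcal T$.

### 2.3 Relationship with Singularisation

**Definition 2.** A term is *cyclic* if a function symbol occurs in it twice. A TBox $\mathcal T$ is *faithfully acyclic* if, for each $I$, each element of $\mathcal F(\mathcal T,I)$ is the value of a term that is not cyclic.

Without axioms of Types 2 and 7, the merging chase is the skolem chase, and faithful acyclicity is universal MFA. The next proposition compares the notions in the presence of equality.

**Proposition 3.** *Let $J$ be the skolem chase of $I$ and $\mathcal T$ with axiomatised equality, or of $I$ and some singularisation of $\mathcal T$. Then each element of $\mathcal F(\mathcal T,I)$ is the value of a term occurring in $J$.*

*Proof.* The quotient of $J$ by its equality predicate is a model of $\mathcal T\cup I$ (Cuenca Grau et al., 2013, Sections 2.1 and 5). For each equivalence class in $A_f$, pick a member $t$ with $A_f(t)\in J$ and take the class of $f(t)$ as its witness. Evaluating terms is then a morphism from the quotient to $\mathcal F(\mathcal T,I)$. Its composition with the morphism given by (F1) is the identity on $\mathcal F(\mathcal T,I)$, so it is surjective. □

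**Example 4.** The TBox $\{A\sqsubseteq\exists R.A,\ A\sqsubseteq\{o\}\}$ is faithfully acyclic, since each witness is merged with $o$. Yet the skolem chase diverges on $\{A(a)\}$ under axiomatisation and under every singularisation.

The TBox $\{A\sqsubseteq\exists R.A,\ \top\sqsubseteq{\le}1\,R.\top\}$ shows that the merging chase cannot be tested on the critical instance. It terminates on $\{A(*),R(*,*)\}$ but diverges on $\{A(a)\}$. ◇

## 3. Lower Bounds

In this section we construct a TBox whose chase diverges on an instance only if that instance contains a solution to a tiling problem. The chase builds a tree that inspects the instance. If each cell has a tile, the root of the tree creates the root of a new tree. If two tiles conflict, the root is merged with a nominal, which stops the repetition.

The main difficulty is that an instance can assert any predicate, including the one that reports a successful inspection. We overcome this by showing that the inspection is reliable at unnamed roots.

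### 3.1 The Encoding

A *tiling problem* consists of a finite set $\Theta$ of Wang tiles, a seed tile, and a number $n\ge1$ in unary. It asks whether the $2^L\times2^L$ square can be tiled with matching colours, a white border, and the seed in a fixed corner. This is NExpTime-complete for $L=n$ and N2ExpTime-complete for $L=2^n$ (see Schwarzentruber, 2019, Theorem 3). We call these the *unary* and the *binary* case.

Let $\Lambda=\{0,1\}^2$. A *cell* is a word in $\Lambda^L$ that lists the bits of its two coordinates, least significant first. There is a fixed deterministic automaton, with initial state $q_0$ and transition function $\delta$, that reads two cells $u,w$ in parallel. Its final state tells whether and how they are adjacent, and on which borders $u$ lies. We can thus compute sets $\mathit{Forb}_q\subseteq\Theta^2$ such that $\tau:\Lambda^L\to\Theta$ is a solution if and only if $(\tau(u),\tau(w))\notin\mathit{Forb}_q$ whenever $(u,w)$ leads to state $q$.

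Elements will have *levels* $0,\dots,2L+1$, which are partitioned into *blocks* $G$. In the unary case, the blocks are singletons. In the binary case, they are $[0,L-1]$, $\{L\}$, $[L+1,2L]$, and $\{2L+1\}$. Below, $a,b,c$ range over $\Lambda$ and $k$ over $\{1,2\}$. Complex left-hand sides are normalised in the usual way with fresh concept names.

The first group of axioms of $\mathcal T$ generates elements.

$$\mathit{Lev}_G\sqsubseteq\exists X_{ab}.C_{ab}\qquad\text{for } G\subseteq[0,L-1]\tag{1}$$

$$\mathit{Lev}_{L}\sqsubseteq\exists P_k.\top\tag{2}$$

$$\mathit{Lev}_G\sqcap D_a\sqsubseteq \mathit{Lev}_{G,a}\qquad \mathit{Lev}_{G,a}\sqsubseteq\exists E_a^-.\top\qquad\text{for } G\subseteq[L+1,2L]\tag{3}$$

$$\mathit{Start}\sqcap \mathit{Ok}\sqsubseteq\exists \mathit{Next}.\mathit{Start}\tag{4}$$

The second group connects each leaf of a tree with two cells.

$$X_{ab}\sqsubseteq S_k\qquad P_k\sqsubseteq S_k\qquad E_a^-\sqsubseteq S_k\tag{5}$$

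$$C_{ab}\sqsubseteq\forall S_1^L.D_a\qquad C_{ab}\sqsubseteq\forall S_2^L.D_b\tag{6}$$

$$\mathit{Lev}_{2L+1}\sqsubseteq\{o\}\tag{7}$$

$$\top\sqsubseteq{\le}1\,E_a.\top\tag{8}$$

Here $S_k^L$ is the $L$-fold composition of $S_k$. In the unary case, (6) abbreviates chains of $L$ axioms of Type 4. In the binary case, we use the axioms $S_k^{2^j}\circ S_k^{2^j}\sqsubseteq S_k^{2^{j+1}}$ for $j<n$, with fresh role names.

The third group inspects the tiles.

$$\mathit{Start}\sqsubseteq Q_{q_0}\qquad Q_q\sqsubseteq\forall X_{ab}.Q_{\delta(q,a,b)}\tag{9}$$

$$\mathit{Tile}_\theta\sqsubseteq\forall P_k^-.\mathit{Tile}^k_\theta\tag{10}$$

$$\mathit{Tile}^1_\theta\sqsubseteq \mathit{Ok}\qquad \sqcap_{a,b}\,\exists X_{ab}.\mathit{Ok}\sqsubseteq \mathit{Ok}\tag{11}$$

$$Q_q\sqcap \mathit{Tile}^1_\theta\sqcap \mathit{Tile}^2_{\theta'}\sqsubseteq \mathit{Err}\qquad\text{for }(\theta,\theta')\in\mathit{Forb}_q\tag{12}$$

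The fourth group detects further errors and reacts to them.

$$D_a\sqcap D_b\sqsubseteq \mathit{Err}\qquad\text{for } a\ne b\tag{13}$$

$$C_{ab}\sqcap\exists E_c^-.\top\sqsubseteq \mathit{Err}\qquad C_{ab}\sqcap \mathit{Lev}_{2L+1}\sqsubseteq \mathit{Err}\tag{14}$$

$$\exists S_1.\mathit{Err}\sqsubseteq \mathit{Err}\qquad \mathit{Err}\sqsubseteq\{o\}\tag{15}$$

The last group maintains the levels. In the unary case, an element *has level $i$* if it is in $\mathit{Lev}_i$. We add $\mathit{Start}\sqsubseteq \mathit{Lev}_0$, $\mathit{Lev}_i\sqsubseteq\forall S_k.\mathit{Lev}_{i+1}$ for $i\le 2L$, $\mathit{Lev}_{i,a}\sqsubseteq \mathit{Lev}_i$, and $\mathit{Lev}_i\sqcap \mathit{Lev}_j\sqsubseteq \mathit{Err}$ for $i\ne j$.

In the binary case, we use concepts $N_j^\beta$ for $j<n+2$ and $\beta\in\{0,1\}$. An element *has level $i$* if, for each $j$, it is in $N_j^\beta$ for the $j$-th bit $\beta$ of $i$. We add the following axioms:

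- $\mathit{Start}\sqsubseteq N_j^0$, $\ N_j^0\sqcap N_j^1\sqsubseteq \mathit{Err}$, and $N_j^\beta\sqsubseteq N_j$;
- $N_0^1\sqcap\dots\sqcap N_{j-1}^1\sqcap N_j^\beta\sqsubseteq\forall S_k.N_j^{1-\beta}$;
- $N_{j'}^0\sqcap N_j^\beta\sqsubseteq\forall S_k.N_j^\beta$ for $j'<j$.

Each block $G$ is a union of $O(n)$ dyadic intervals. For each of them, we add an axiom that derives $\mathit{Lev}_G$ from the concepts $N_j^\beta$ for the fixed bits and $N_j$ for the remaining bits.

Both TBoxes can be constructed in polynomial time and satisfy the global conditions. The unary one has no axioms of Type 6. Levels have the following properties in both cases, where (L2) follows from (15) and (F2).

**(L1)** In each model, elements of $\mathit{Start}$ have level 0, the $S_k$-successors of an element of level $i\le2L$ have level $i+1$, and elements with a level in $G$ are in $\mathit{Lev}_G$.

**(L2)** An unnamed element of $\mathcal F(\mathcal T,I)$ has at most one level. It is in $\mathit{Lev}_G$ or $\mathit{Lev}_{G,a}$ only if it has a level in $G$.

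### 3.2 Correctness of the Encoding

In a model of $\mathcal T$, let $t_\varepsilon=o$, and let $t_{az}$ be the $E_a$-successor of $t_z$ if there is one. It is unique by (8). A *branch for $(u,w)$* is a sequence $y_0,\dots,y_L$ such that $y_0\in\mathit{Start}$ and, for $1\le j\le L$, both $X_{u_jw_j}(y_{j-1},y_j)$ and $C_{u_jw_j}(y_j)$ hold.

**Lemma 5.** *In each model of $\mathcal T$, if $y_0,\dots,y_L$ is a branch for $(u,w)$, then $t_u$ and $t_w$ exist and are the only $P_1$- and $P_2$-successor of $y_L$, respectively.*

*Proof.* By (L1) and (2), $y_L$ has a $P_1$-successor. Let $e_1$ be any such successor. Suppose that $e_1,\dots,e_j$ form an $S_1$-path, where $j\le L$. Then $e_j$ has level $L+j$, and it is reached from $y_j$ by $(L-j)+1+(j-1)=L$ edges of $S_1$. Thus $e_j\in D_{u_j}$ by (6), and (3) gives an element $e_{j+1}$ with $E_{u_j}(e_{j+1},e_j)$.

The element $e_{L+1}$ has level $2L+1$, so it is $o$. By (8), $e_j=t_{u_j\dots u_L}$ for each $j$, and in particular $e_1=t_u$. The argument for $P_2$ is the same. □

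**Lemma 6.** *If the tiling problem has a solution, then some instance has no finite universal model with $\mathcal T$.*

*Proof.* Let $\tau$ be a solution. Take a constant $t_z$ for each $z\in\Lambda^{\le L}$, where $t_\varepsilon=o$. Let $I$ contain $\mathit{Start}(r_0)$, all facts $E_a(t_z,t_{az})$, and all facts $\mathit{Tile}_{\tau(u)}(t_u)$.

In any model of $\mathcal T\cup I$, each element of $\mathit{Start}$ is the root of a full tree of branches, by (1). The leaves are in $\mathit{Ok}$ by Lemma 5, (10), and (11), so the root is in $\mathit{Ok}$ too. By (4), the model has an infinite $\mathit{Next}$-path. Each finite model therefore has a $\mathit{Next}$-cycle, and it suffices to exhibit a model without one.

Take the elements $t_z$ and the facts of $I$. For each $m\ge0$, add a full tree of depth $L$ with root $r_m\in\mathit{Start}$ and edges $X_{ab}$, and add $\mathit{Next}(r_m,r_{m+1})$. Connect each leaf for $(u,w)$ to $t_u$ by $P_1$ and to $t_w$ by $P_2$. Give tree nodes their depth as their level, and give $t_z$ level $2L+1-|z|$.

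Let $C_{ab}$ consist of the targets of $X_{ab}$-edges, $D_a$ of the elements $t_{az}$, and $\mathit{Ok}$ of all tree nodes. Let $\mathit{Err}$ be empty, and interpret the other predicates minimally. An $S_1$-path of length $L$ from a node of depth $j\ge1$ passes through a leaf below that node, say for $(u,w)$, and ends in $t_{u_j\dots u_L}$. The same holds for $S_2$ and $w$, so (6) is satisfied. Axioms (12) hold because $\tau$ is a solution, and the remaining axioms hold by construction. □

**Lemma 7.** *If $\mathcal F(\mathcal T,I)$ has an unnamed element in $\mathit{Start}\sqcap\mathit{Ok}$, then the tiling problem has a solution and $I$ contains at least $4^L$ facts.*

*Proof.* Let $x$ be such an element. By (15), no element reachable from $x$ by $S_1$-edges is in $\mathit{Err}$.

We first show that each element reachable from $x$ by $X$-edges is unnamed. Let $y$ be reachable and unnamed, and assume $X_{ab}(y,y')$. By (F2), $y'=f(y)$ for the symbol $f$ of an axiom (1), so $y'\in C_{ab}$. Since $y'\notin\mathit{Err}$, by (14) it has no incoming $E_c$-edge and is not in $\mathit{Lev}_{2L+1}$. Hence no merge caused by (7), (8), or (15) involves a term with value $y'$. These terms are merged by congruence only, so they all start with $f$, and none of them is a constant.

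Next, let $y\in\mathit{Ok}$ be reached from $x$ by $j$ edges of the form $X_{ab}$. It is unnamed and has level $j$. If $j<L$, then by (L2) and (F2) it has no $P_1$-successor and is in no concept $\mathit{Tile}^1_\theta$. So $\mathit{Ok}(y)$ is supported by the second axiom in (11), and $y$ has an $X_{ab}$-successor in $\mathit{Ok}$ for all $a,b$. If $j=L$, then $y$ has no $X$-successor, so it is in some $\mathit{Tile}^1_\theta$.

Thus, for each $(u,w)$, there is a branch from $x$ that ends in some $\mathit{Tile}^1_\theta$. This fact is supported by (10), so Lemma 5 gives $t_u\in\mathit{Tile}_\theta$. For each $u$, choose $\tau(u)$ with $t_u\in\mathit{Tile}_{\tau(u)}$. The end of the branch for $(u,w)$ is in $Q_q\sqcap\mathit{Tile}^1_{\tau(u)}\sqcap\mathit{Tile}^2_{\tau(w)}$, where $q$ is the state reached on $(u,w)$. Since it is not in $\mathit{Err}$, (12) shows that $\tau$ is a solution.

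Finally, assume that $t_u=t_{u'}$ and $u_j\ne u'_j$. The element $t_{u_j\dots u_L}$ is then reached by $L$ edges of $S_1$ from the $j$-th node of a branch for $(u,u)$, and also from the $j$-th node of a branch for $(u',u')$. By (6) and (13) it is in $\mathit{Err}$, which is a contradiction. So the $4^L$ elements $t_u$ are distinct. No axiom derives $\mathit{Tile}_\theta$, so each of them accounts for a different fact of $I$. □

**Lemma 8.** *If $\mathcal F(\mathcal T,I)$ has no unnamed element in $\mathit{Start}\sqcap\mathit{Ok}$, then it is finite. In the unary case, each of its elements is then the value of a term that is not cyclic.*

*Proof.* Let $f_r(\dots f_1(c)\dots)$ be a shortest term for some element, and let $d_0,\dots,d_r$ be the values of its subterms. By minimality, $d_1,\dots,d_r$ are unnamed. So, for $i\ge2$, the symbol $f_i$ belongs to one of (1)–(3). By (L2), $d_{i-1}$ has a unique level, which lies in the block of that axiom, and $d_i$ has the next level. Hence $r\le2L+2$.

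In the unary case, $f_2,\dots,f_r$ belong to strictly increasing levels. Either $f_1$ is the symbol of (4), or it belongs to some level $j$. In the latter case $d_0\in\mathit{Lev}_j$, so $d_1$ has level $j+1$. Either way, no symbol is repeated. □

A class of TBoxes is *sound* if each member has a finite universal model with each instance. Every class that guarantees termination of the skolem, nonoblivious, core, or merging chase is sound.

**Theorem 9.**

1. *Membership in any sound class that contains all faithfully acyclic Horn-$\mathcal{SHOIF}$ TBoxes is* coNExpTime-*hard.*
2. *Membership in any sound class that contains all universally terminating Horn-$\mathcal{SROIF}$ TBoxes is* coN2ExpTime-*hard.*
3. *For each $n\ge1$, there is a Horn-$\mathcal{SHOIF}$ (resp. Horn-$\mathcal{SROIF}$) TBox of size polynomial in $n$ whose merging chase terminates on all instances with fewer than $4^n$ (resp. $4^{2^n}$) facts, but which has no finite universal model with some instance.*

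*Proof.* If the tiling problem has a solution, then $\mathcal T$ belongs to no sound class, by Lemma 6. Otherwise, by Lemmas 7 and 8, $\mathcal T$ terminates universally, and it is faithfully acyclic in the unary case. This proves Claims 1 and 2. For Claim 3, apply the same lemmas to the problem whose only tile is entirely white. □

## 4. Matching Upper Bounds

We now show that the bounds of Theorem 9 are optimal for universal termination. We first eliminate role chains and describe the shape of the chase result. We then shrink an arbitrary diverging instance to one that can be guessed.

### 4.1 Eliminating Role Chains

For a role $R$, let $\Gamma_R=\{S\mid SR\rightsquigarrow R\}$. An *item* is a role or an expression $\Gamma_R^*$. A *pattern* is a word of at most $\ell$ items, read as a regular expression. We take $\ell=2$ for Horn-$\mathcal{SHOIF}$, and twice the maximal rank otherwise.

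For each concept $A$ of $\mathcal T$ (a name or $\top$) and each nonempty pattern $p$, let $[Ap]$ be a fresh concept, and let $[A\varepsilon]=A$. The TBox $\mathcal T^\circ$ is obtained from $\mathcal T$ by deleting the axioms of Type 6 and adding all axioms below whose patterns have length at most $\ell$.

$$[Ap]\sqsubseteq\forall S.[ApS]\tag{16}$$

$$[Ap]\sqsubseteq[Ap\Gamma_R^*]\qquad[Ap\Gamma_R^*]\sqsubseteq\forall S.[Ap\Gamma_R^*]\qquad\text{for }S\in\Gamma_R\tag{17}$$

$$[Apw]\sqsubseteq[ApR]\qquad\text{for }w\rightsquigarrow R,\ |w|\le2\tag{18}$$

$$[Ap\Gamma_R^*S]\sqsubseteq[Ap\Gamma_R^*]\quad\text{for }S\in\Gamma_R\qquad\qquad[Ap\Gamma_R^*R]\sqsubseteq[ApR]\tag{19}$$

$$[AR]\sqsubseteq B\qquad\text{for }A\sqsubseteq\forall R.B\in\mathcal T\tag{20}$$

In the rest of this section, $s$ is the size of $\mathcal T^\circ$. This TBox can be computed in polynomial time for Horn-$\mathcal{SHOIF}$ and in exponential time for Horn-$\mathcal{SROIF}$. The *standard expansion* of a model of $\mathcal T$ interprets $[Ap]$ as the set of ends of $p$-paths that start in $A$. It clearly satisfies $\mathcal T^\circ$.

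**Lemma 10.** *For each instance $I$ over the predicates of $\mathcal T$, the same terms are defined, and the same terms are equal, in $\mathcal F(\mathcal T,I)$ and $\mathcal F(\mathcal T^\circ,I)$. Each fact of the latter holds in the standard expansion of the former.*

*Proof.* By (F1) and the standard expansion, it suffices to show that a model of $\mathcal T^\circ$ becomes a model of $\mathcal T$ when its roles are closed under the axioms of Types 5 and 6. The closure does not change the roles used in axioms of Type 2, so only Type 4 needs an argument. By (20), it is enough to show that a $w$-path from $A$ with $w\rightsquigarrow R$ ends in $[AR]$.

For Horn-$\mathcal{SHOIF}$, either $w$ is one letter, or all its letters rewrite to a transitive role $R'$ with $R'\rightsquigarrow R$. The claim then follows by alternating (16) and (18).

For Horn-$\mathcal{SROIF}$, we prove the following property by induction on the rank of $R$:

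> $(\star)$ If $w\rightsquigarrow R$ and $|p|+2\,\mathrm{rank}(R)\le\ell$, then each $w$-path from $[Ap]$ ends in $[ApR]$.

Cut a derivation tree of $w\rightsquigarrow R$ at the topmost nodes that are leaves or have lower rank than $R$. By the rank conditions and induction on the remaining tree, the roles at the cut form a sequence of segments $\gamma\,\beta\,\eta$ with these properties:

- $\gamma\in\Gamma_R^*$;
- $|\beta|\le2$ and $\beta\rightsquigarrow R$;
- each role $S$ in $\eta$ satisfies $RS\rightsquigarrow R$;
- there are several segments only if $R\in\Gamma_R$.

Each role at the cut has lower rank than $R$, unless it is a letter of $w$ that forms some $\beta$ on its own.

Now follow the path, starting in $[Ap\Gamma_R^*]$ by (17). Append each role at the cut to the pattern, using the induction hypothesis or (16). After appending, absorb each role of $\gamma$ by (19), reduce $\beta$ to $R$ by (18), and absorb each role of $\eta$ by (18). If another segment follows, absorb $R$ into the star by (19). A role is only ever appended to a pattern of length at most $|p|+2$, so the induction hypothesis applies. We end in $[Ap\Gamma_R^*R]$, and hence in $[ApR]$ by (19). □

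### 4.2 The Shape of the Chase Result

In this subsection, all models are skolem models of $\mathcal T^\circ$. The *type* $\mathrm{tp}(e)$ of an element is the set of concept names that it satisfies. For a nonempty set $D$ of elements of a model, let
$$\mathrm{tp}(D)=\bigcap_{e\in D}\mathrm{tp}(e)\qquad\text{and}\qquad\mathrm{cl}(D)=\{e\mid\mathrm{tp}(D)\subseteq\mathrm{tp}(e)\}.$$
Sets of the form $\mathrm{cl}(D)$ are *classes*. There are at most $2^s$ of them, and $\mathrm{tp}(\mathrm{cl}(D))=\mathrm{tp}(D)$. An element $k$ is a *king* if $\{k\}$ is a class.

We next describe how to replace parts of one model by trees that record what the members of a class of another model have in common. Let $\mathcal M$ be a model that satisfies $I$, and let $\pi:\mathcal N\to\mathcal M$ be a morphism that preserves the types of kings. Let $\Omega$ be a set of elements of $\mathcal M$ that contains all named elements and the images of all kings of $\mathcal N$. A *boundary pair* $(u,v)$ consists of an element $u\in\Omega$ and a witness $v\notin\Omega$ of $u$. Assume that each such $v$ has a preimage $\hat v$ under $\pi$ that has the same type as $v$ and is not a king.

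The *graft* $\mathcal G$ consists of the restriction of $\mathcal M$ to $\Omega$ and one tree for each boundary pair. Each tree node $x$ has a class $D_x$ of $\mathcal N$ with at least two elements, a value $\mathrm{val}(x)\in D_x$, and a set $\mathrm{ret}(x)$ of function symbols. Its type is $\mathrm{tp}(D_x)$.

The root for $(u,v)$ has class $\mathrm{cl}(\{\hat v\})$, value $\hat v$, and the set $\{g\mid g(v)=u\}$. Its parent is $u$, and it takes over from $v$ the edges to $u$ and the task of being a witness of $u$.

For a node $x$ and a symbol $f$ with $A_f\in\mathrm{tp}(D_x)$, the witness $f(x)$ is defined as follows.

- If $f\in\mathrm{ret}(x)$, then $f(x)$ is the parent of $x$.
- Otherwise, if $\mathrm{cl}(f(D_x))=\{k\}$, then $f(x)=\pi(k)$. We call this a *link*.
- Otherwise, $f(x)$ is a child $y$ with $D_y=\mathrm{cl}(f(D_x))$, $\mathrm{val}(y)=f(\mathrm{val}(x))$, and $\mathrm{ret}(y)=\{g\mid g(f(d))=d\text{ for all }d\in D_x\}$. Symbols that agree on $D_x$ share this child.

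In the last two cases, we add $R(x,f(x))$ for each role $R$ such that $R(d,f(d))$ holds for all $d\in D_x$.

**Lemma 11.** *The graft $\mathcal G$ is a skolem model of $\mathcal T^\circ\cup I$. The map $\mathrm{ev}$ that is the identity on $\Omega$ and equals $\pi\circ\mathrm{val}$ on tree nodes is a morphism from $\mathcal G$ to $\mathcal M$.*

*Proof.* The facts within $\Omega$, and those on the edge above a root and on its ends, are copied from $\mathcal M$. For any other edge $(x,f(x))$, the facts on the edge and its ends are exactly those common to all pairs $(d,f(d))$ with $d\in D_x$. Hence the axioms of Types 3–5 hold. All witnesses have the required edges and concepts for the same reason; for parents, this uses the definition of $\mathrm{ret}$. Axioms of Type 7 hold because each $D_x$ has at least two elements.

Consider an axiom $A\sqsubseteq{\le}1\,R.B$, and call $e$ a *filler* of $d$ if $A(d)$, $R(d,e)$, and $B(e)$ hold. If a link from $x$ made $x$ a filler of $\pi(k)$, then all members of $D_x$ would be fillers of $k$ in $\mathcal N$, which is impossible. The other neighbours of an element of $\Omega$ correspond to distinct neighbours in $\mathcal M$ with the same types and edges. So the axiom holds on $\Omega$.

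Now let $x$ be a tree node, and let $f(x)$ be a filler of $x$ with $f\notin\mathrm{ret}(x)$. Then $f(d)$ is a filler of each $d\in D_x$. Any other symbol with this property agrees with $f$ on $D_x$ and yields the same witness. Suppose that the parent $z$ of $x$ is a filler too.

- If $z$ is a tree node and $x=g(z)$, then for each $d\in D_z$, both $d$ and $f(g(d))$ are fillers of $g(d)$. So they are equal, and $f\in\mathrm{ret}(x)$.
- If $x$ is the root for $(u,v)$, then $u$ and $\pi(f(\hat v))=f(v)$ are fillers of $v$ in $\mathcal M$. Again $f\in\mathrm{ret}(x)$.

Both cases contradict the choice of $f$. Finally, $\mathrm{ev}$ preserves facts and witnesses because $\mathrm{val}(x)\in D_x$ for each tree node $x$. □

A *ray* with word $f_1f_2\dots$ is a finite or infinite sequence of pairwise distinct elements $d_0,d_1,\dots$ such that $d_i=f_i(d_{i-1})$.

**Lemma 12.** *Let $\mathcal M=\mathcal F(\mathcal T^\circ,I)$, and let $c$ be the number of constants. Then $\mathcal M$ is isomorphic to the graft obtained for $\mathcal N=\mathcal M$, the identity $\pi$, and the set $\Omega$ of all named elements and kings. Moreover, the following are equivalent:*

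1. *$\mathcal M$ is infinite;*
2. *some ray from a named element has $(c+2^s)(4^s+1)$ steps;*
3. *some tree has an infinite descending ray whose word is periodic with period at most $4^s$.*

*Proof.* By (F1), there is a morphism $h:\mathcal M\to\mathcal G$, and $\mathrm{ev}\circ h$ is the identity. Hence $h$ is injective and preserves types exactly, so its image is closed under witnesses. It fixes the named elements. It also fixes each king $k$, since no tree node has a type containing $\mathrm{tp}(k)$. As $\mathcal G$ is generated from $\Omega$, the morphism $h$ is surjective, with inverse $\mathrm{ev}$.

If $\mathcal M$ is infinite, then there are arbitrarily long shortest terms, and their subterms form rays. So 1 implies 2.

Next, a ray from $\Omega$ visits $\Omega$ at most $c+2^s$ times. It can enter a tree only at the root, and it then descends until it follows a link or ends. A ray as in 2 therefore descends through more than $4^s$ consecutive nodes. Two of them, at distance at most $4^s$, have the same pair $(D_x,\mathrm{ret}(x))$. This pair determines the subtree below $x$, so repeating the word between the two nodes gives 3. Clearly, 3 implies 1. □

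### 4.3 Small Diverging Instances

Let $I$ be an instance over the predicates of $\mathcal T$ such that $\mathcal M=\mathcal F(\mathcal T^\circ,I)$ is infinite. Let $Z_0$ contain one element of each type that occurs in $\mathcal M$. Choose a descending ray $v_0,v_1,\dots$ with word $f_1f_2\dots$ of period $\rho\le4^s$. By discarding finitely many periods, we can assume that the subtree $\mathcal M_v$ rooted at $v=v_0$ contains no element of $Z_0$. With fresh constants $c_e$, let
$$J_0=\{A(c_e)\mid e\in Z_0\cup\{v\},\ A\in\mathrm{tp}(e)\}.$$
The next lemma shows that these unary facts suffice to generate the ray.

**Lemma 13.** *All terms $f_i(\dots f_1(c_v)\dots)$ are defined in $\mathcal N=\mathcal F(\mathcal T^\circ,J_0)$.*

*Proof.* By (F1), there is a morphism $\pi:\mathcal N\to\mathcal M$ with $\pi(c_e)=e$, so $\mathrm{tp}(c_e)=\mathrm{tp}(e)$. The type of each element of $\mathcal N$ is contained in the type of its image, and hence in $\mathrm{tp}(c_e)$ for some $e\in Z_0$. Thus each king of $\mathcal N$ is some $c_e$ with $e\in Z_0$. In particular, $c_v$ is not a king, and $\pi$ preserves the types of kings.

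Let $\Omega$ contain all elements of $\mathcal M$ outside $\mathcal M_v$. By Lemma 12, the only boundary pair consists of $v$ and its parent. Let $\mathcal G$ be the graft for $\hat v=c_v$. By Lemma 11 and (F1), there is a morphism $h:\mathcal M\to\mathcal G$ such that $\mathrm{ev}\circ h$ is the identity.

The proper subterms of a shortest term for $v$ have their values in $\Omega$, so $h(v)$ is the root of the new tree. The elements $h(v_i)$ are pairwise distinct and lie outside $\Omega$, so they descend in this tree. Therefore $\mathrm{val}(h(v_i))=f_i(\dots f_1(c_v)\dots)$ for each $i$. □

The instance $J_0$ uses the concepts $[Ap]$, which are not predicates of $\mathcal T$. We must replace these facts by paths. The paths in the original model can be arbitrarily long, and shortening them carelessly could cause merges that collapse the ray. We therefore shorten them inside a model.

**Lemma 14.** *There is an instance $J$ over the predicates of $\mathcal T$, of size $2^{O(s^2)}$, such that $\mathcal F(\mathcal T^\circ,J)$ is infinite.*

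*Proof.* Let $\mathcal K_0$ be the standard expansion of $\mathcal F(\mathcal T,I)$. By Lemma 10, it has the same elements as $\mathcal M$ and contains all its facts.

We define a set $W$ of facts of $\mathcal K_0$. It initially contains the facts of $J_0$, with each $c_e$ read as $e$. For each fact $[Ap\iota](e)\in W$, where $\iota$ is an item, we add one fact $[Ap](e')$ of $\mathcal K_0$ such that an $\iota$-path leads from $e'$ to $e$. Patterns get shorter in this process, so $|W|=2^{O(s)}$. Let $Z$ be the set of elements occurring in $W$, together with $v$.

A *configuration* consists of the following.

- A model $\mathcal K$ of $\mathcal T^\circ$, without chosen witnesses. It has the same domain, individuals, and concepts as $\mathcal K_0$, and it contains all role facts of $\mathcal K_0$ within $Z$.
- Pairwise distinct elements $v_0=v,v_1,\dots$ such that $A_{f_i}(v_{i-1})$, $R_{f_i}(v_{i-1},v_i)$, and $B_{f_i}(v_i)$ hold in $\mathcal K$ for all $i\geq 1$.
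- For each concept $H=[Ap\Gamma_R^*]$, a finite directed forest $\Phi_H$ of elements of $\mathcal K$ whose arcs are edges of roles in $\Gamma_R$. Each root $e'$ satisfies $[Ap](e')\in W$. The elements $e$ with $H(e)\in W$, called *targets*, all occur in $\Phi_H$, and each leaf is a target.

The model $\mathcal K_0$, the given ray, and forests of shortest paths form a configuration. Choose a configuration with the fewest arcs in total.

The *colour* of an arc is the set of targets at or below its head. Any two colours in one forest are nested or disjoint, so the forest has at most $2|Z|$ colours. Arcs of equal colour lie on one directed path. Each node between two such arcs has exactly one child and is not a target.

Call a pair $(d,e)$ *used* if it is an arc of some forest and $\{d,e\}\not\subseteq Z$. Its *profile* records:

- the types of $d$ and $e$, and the roles from $d$ to $e$;
- for each forest, whether it has an arc between $d$ and $e$, and if so, the direction and colour of that arc;
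- whether $\{d,e\}=\{v_{i-1},v_i\}$ for some $i$, and if so, the direction and $i\bmod\rho$.

There are $2^{O(s^2)}$ profiles. We show that each is shared by at most two used pairs.

Suppose that three used pairs have the same profile. They lie on one path of some forest, so the outer two, $(d_1,e_1)$ and $(d_2,e_2)$, involve four distinct elements. Delete the role facts on these two pairs, and add the same facts on $(d_1,e_2)$ and $(d_2,e_1)$. The result still satisfies $\mathcal T^\circ$. Indeed, Types 3 and 7 are unaffected, and Types 4 and 5 hold because the types agree. Moreover, for each element, role $R$, and concept $B$, the number of $R$-successors in $B$ does not grow, and it stays positive if it was positive. This covers Types 1 and 2. No fact within $Z$ has been deleted.

A forest that uses one of the two pairs uses both, with the same direction and colour. Replace these two arcs and the path between them by one arc, from the tail of the upper to the head of the lower. This arc lies on one of the new pairs and carries the required role.

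Similarly, if the sequence $v_0,v_1,\dots$ uses the two pairs, it does so in the same direction at steps $i<j$ with $i\equiv j\pmod\rho$. Replace it by $v_0,\dots,v_{i-1},v_j,v_{j+1},\dots$, which fits the same periodic word. We have obtained a configuration with fewer arcs, which is a contradiction.

Hence the set $Y$ consisting of $Z$ and all nodes of the forests has size $2^{O(s^2)}$. Let $J$ contain all facts of $\mathcal K$ within $Y$ over the predicates of $\mathcal T$, with each element $e$ written as $c_e$. By induction on patterns, all facts of $W$ hold in $\mathcal F(\mathcal T^\circ,J)$: for a role, use (16) and the facts within $Z$; for a star, use (17) and the forest. In particular, $\mathcal F(\mathcal T^\circ,J)$ satisfies $J_0$. By Lemma 13 and (F1), all terms $f_i(\dots f_1(c_v)\dots)$ are defined in it.

Finally, choose witnesses in $\mathcal K$ such that $f_i(v_{i-1})=v_i$ for all $i$. This gives a skolem model of $\mathcal T^\circ\cup J$ in which these terms have distinct values. By (F1), their values in $\mathcal F(\mathcal T^\circ,J)$ are distinct as well. □

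### 4.4 Deciding Universal Termination

We use one known result about reasoning. For a TBox of size $s$ without axioms of Type 6 and an instance $J$, entailment of a fact $A(c)$ can be decided deterministically in time $(|J|+2)^{\mathrm{poly}(s)}$. This follows from the translation of Horn-$\mathcal{ALCHOIQ}$ into datalog by Carral, Dragoste, and Krötzsch (2018), whose rules have total size exponential in the TBox and at most polynomially many variables each; see also Ortiz et al. (2010, 2011).

**Theorem 15.** *Deciding universal termination of the merging chase is* coNExpTime-*complete for normalised Horn-$\mathcal{SHOIF}$ TBoxes and* coN2ExpTime-*complete for normalised Horn-$\mathcal{SROIF}$ TBoxes. If the chase of such a TBox $\mathcal T$ diverges on some instance, then it diverges on an instance of size $2^{\mathrm{poly}(|\mathcal T|)}$ or $2^{2^{\mathrm{poly}(|\mathcal T|)}}$, respectively.*

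*Proof.* (Hardness) The universally terminating TBoxes form a sound class that contains all faithfully acyclic TBoxes, so Theorem 9 applies.

(Membership) The size bounds follow from Lemmas 10 and 14. By these lemmas and Lemma 12, $\mathcal T$ fails to terminate universally if and only if there are

- an instance $J$ over the predicates of $\mathcal T$, of size $2^{O(s^2)}$ and with $c$ constants,
- a constant $c_0$ of $J$, and
- a word $f_1\dots f_m$ with $m=(c+2^s)(4^s+1)$,

such that the terms $f_i(\dots f_1(c_0)\dots)$ for $0\le i\le m$ are defined and pairwise distinct in $\mathcal F(\mathcal T^\circ,J)$. We guess these objects and verify the condition as follows.

Obtain $\mathcal T^+$ from $\mathcal T^\circ$ by replacing each axiom of Type 1 with $A_f\sqsubseteq\exists U_f.B_f$, $U_f\sqsubseteq R_f$, and $\top\sqsubseteq{\le}1\,U_f.\top$, where $U_f$ is a fresh role. With fresh constants $c_1,\dots,c_m$, let
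$$J^i=J\cup\{U_{f_j}(c_{j-1},c_j)\mid 1\le j\le i\}.$$
For $i=1,\dots,m$, check that $\mathcal T^+\cup J^{i-1}\models A_{f_i}(c_{i-1})$. Then, for a fresh concept $V$ and all $i<j$, check that $\mathcal T^+\cup J^m\cup\{V(c_i)\}\not\models V(c_j)$.

Suppose that the first $i$ checks succeed. Each model of $\mathcal T^+\cup J^i$ then gives a skolem model of $\mathcal T^\circ\cup J$ in which $c_0,\dots,c_i$ are the values of our terms, by taking $f$ to be the restriction of $U_f$ to $A_f$. Conversely, each skolem model gives such a model, by taking $U_f$ to be the graph of $f$. So, by (F1), the first series of checks tests whether the terms are defined, and the second tests whether they are distinct.

There are $2^{\mathrm{poly}(s)}$ checks, and each takes time $2^{\mathrm{poly}(s)}$. The claim follows since $s$ is polynomial in $|\mathcal T|$ for Horn-$\mathcal{SHOIF}$ and exponential in $|\mathcal T|$ for Horn-$\mathcal{SROIF}$. □

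## 5. Conclusions

In this paper, we determined the cost of replacing singularisation by an exact treatment of equality. For normalised Horn-$\mathcal{SHOIF}$ and Horn-$\mathcal{SROIF}$ TBoxes, universal termination of the merging chase is decidable, and it is complete for coNExpTime and coN2ExpTime. The role of the single critical instance is taken by a search through instances of exponential and doubly exponential size, and these sizes are necessary. Even the weaker goal of soundly accepting all TBoxes that never need a cyclic term is coNExpTime-hard. Unless ExpTime = NExpTime, every sound exponential-time test must therefore reject some of these TBoxes.

Our upper bounds concern the merging chase on instances over all predicates of the TBox. They do not cover the nonoblivious chase, the core chase, or restricted input signatures. We also leave open whether faithful acyclicity itself can be decided in coNExpTime.

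## References

Calautti, M., Gottlob, G., & Pieris, A. (2015). Chase termination for guarded existential rules. In *Proc. PODS*.

Carral, D., Dragoste, I., & Krötzsch, M. (2018). The combined approach to query answering in Horn-ALCHOIQ. In *Proc. KR*.

Carral, D., Feier, C., & Hitzler, P. (2016). A practical acyclicity notion for query answering over Horn-SRIQ ontologies. In *Proc. ISWC*.

Carral, D., & Urbani, J. (2020). Checking chase termination over ontologies of existential rules with equality. In *Proc. AAAI*.

Cuenca Grau, B., Horrocks, I., Krötzsch, M., Kupke, C., Magka, D., Motik, B., & Wang, Z. (2013). Acyclicity notions for existential rules and their application to query answering in ontologies. *JAIR, 47*. arXiv:1406.4110.

Gogacz, T., & Marcinkowski, J. (2014). All-instances termination of chase is undecidable. In *Proc. ICALP*.

Grädel, E., Kolaitis, P. G., & Vardi, M. Y. (1997). On the decision problem for two-variable first-order logic. *Bulletin of Symbolic Logic, 3*(1).

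Horrocks, I., & Sattler, U. (2004). Decidability of SHIQ with complex role inclusion axioms. *Artificial Intelligence, 160*.

Kazakov, Y. (2008). RIQ and SROIQ are harder than SHOIQ. In *Proc. KR*.

Krötzsch, M., Marx, M., & Rudolph, S. (2019). The power of the terminating chase. In *Proc. ICDT*.

Larroque, L., & Manière, Q. (2026). Will my favorite chases terminate if evaluating conjunctive queries does? One does not simply decide this. arXiv:2605.12349.

Marnette, B. (2009). Generalized schema-mappings: From termination to tractability. In *Proc. PODS*.

Ortiz, M., Rudolph, S., & Šimkus, M. (2010). Worst-case optimal reasoning for the Horn-DL fragments of OWL 1 and 2. In *Proc. KR*.

Ortiz, M., Rudolph, S., & Šimkus, M. (2011). Query answering in the Horn fragments of the description logics SHOIQ and SROIQ. In *Proc. IJCAI*.

Schwarzentruber, F. (2019). The complexity of tiling problems. arXiv:1907.00102.

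Simančík, F. (2012). Elimination of complex RIAs without automata. In *Proc. DL*.

Suciu, D., Wang, Y. R., & Zhang, Y. (2025). Semantic foundations of equality saturation. arXiv:2501.02413.

Tobies, S. (2000). The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *JAIR, 12*.
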